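# KKT SYSTEMS OF SINGLY EXPONENTIAL SIZE FOR ALL LOCAL MINIMIZERS UNDER POLYNOMIAL EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that arbitrary polynomial equality constraints can be replaced by a list of constraint systems, of singly exponential total size, whose Karush-Kuhn-Tucker (KKT) conditions detect every local minimizer. No constraint qualification is assumed. The list is independent of the cost function and valid for all values of the parameters in the constraints. If the constraints have degree at most $d$ in $N$ variables and parameters, the new constraints have degree at most $N^{2N}d$, and for rational data they can be computed in singly exponential time. For each parameter value, a polynomial cost function of degree at most $d$ takes at most $(2N)^{O(N^2)}d^N$ values at the resulting candidates. After a generic linear perturbation of the cost, the number of candidates obeys the same bound. The main tool is a smooth stratification of singly exponential size for algebraic sets, obtained from multiplier ideals. We also prove two worst-case lower bounds in $n$ variables. Necessary conditions written as equations in the variables alone need degree $d^{n-2}$ to leave only finitely many cost values, and conditions based on Whitney stratifications leave doubly exponentially many candidates.

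**Keywords:** Nonlinear programming, optimality condition, constraint qualification, stratification

## 1. Introduction

An optimality condition is most useful when it is a small system of equations with few solutions. The Karush-Kuhn-Tucker (KKT) conditions of a polynomial problem have this form, and their degree is essentially that of the data. However, they are necessary for optimality only under a constraint qualification (CQ), such as the linear independence CQ (LICQ).

As a simple example, consider minimizing $x_2+x_3^2$ subject to $x_1^2-x_2^3=0$. The origin is the only minimizer, and it is not a KKT point. The Fritz John conditions hold there, but they also hold on the whole $x_3$-axis, along which the cost is not constant. If we describe this axis by the new constraints $x_1=x_2=0$, their KKT conditions single out the origin. The question of this paper is how expensive such a change of description must be in general.

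Iori and Ohtsuka [12] asked for a necessary condition that consists of equations, as the KKT conditions do, but needs no CQ. Sequential conditions [1] do not have this form. They obtained such equations by computing the limit of the quadratic penalty method with a Gröbner basis. They gave no bound on the size of the equations or on the number of solutions, and they left parametric problems for future work. Exact semidefinite relaxations meet the same difficulty, since those based on the KKT or Fritz John conditions need assumptions on the singular points [14, 17].

A classical remedy is to divide the feasible set into manifolds and apply the KKT conditions on each. Mai and Magron [15] do this through iterated singular loci, and deflation [11] is a numerical counterpart. The obstacle is complexity. The smooth stratification of Gabrielov and Vorobjov [9] has degrees $d^{2^{O(n)}}$ in $n$ variables. Chistov [5] obtained degrees linear in $d$, but with a factor whose estimate is doubly exponential in $n$. The known bounds for Whitney stratifications are also doubly exponential [18]. As far as we know, no singly exponential bound was available for any of these constructions.

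We consider parametric constrained optimization problems (COPs) of the form

$$
\min_{x\in\mathbf R^n} f(x)\quad\text{s.t. } g(x,a)=0, \tag{1.1}
$$

where $a\in\mathbf R^l$ is a parameter and $l=0$ is allowed. The components $g_1,\dots,g_m$ are real polynomials in $(x,a)$, not all zero, of degree at most $d$, where $d\ge2$. Inequalities can be included through squared slack variables, which count toward $n$. Throughout the paper,

$$
N:=n+l,\qquad D:=N^{2N}d,\qquad \beta:=2(N+1)^{3N}D^N=(2N)^{O(N^2)}d^N. \tag{1.2}
$$

Our results are as follows.

1. The set $g=0$ can be partitioned into at most $\beta$ manifolds, each locally defined by polynomials of degree at most $D$ with independent gradients (Theorem 3.1). For rational data, the partition is computable in singly exponential time (Proposition 3.1).
2. For every $C^1$ cost function and every $a$, each local minimizer satisfies the KKT conditions of the manifold that contains it. A polynomial cost of degree at most $d$ takes at most $\beta$ values at the points satisfying these conditions (Theorem 4.1). For $l=0$, the order $d^n$ of this bound is optimal.
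3. The two natural alternatives are much larger in the worst case. Equations in $x$ alone, which is the form used in [12], need degree $d^{n-2}$ to leave finitely many cost values (Theorem 5.1). Stratifications with the frontier condition, including all Whitney stratifications, leave $2^{2^{\Omega(n)}}$ candidates (Theorem 5.2).

The construction lowers the dimension in at most $N$ rounds. Removing the multiplicities of a component by differentiation or elimination may raise the degree to a power in each round. We use a vanishing theorem instead, which multiplies the degree only by the codimension. A second difficulty is that the intersections of components can require equations of high degree. We avoid describing them by removing the components in a suitable order.

Section 2 collects the tools. Section 3 constructs the partition, and Section 4 derives the optimality condition. Section 5 proves the lower bounds, Section 6 gives examples, and Section 7 concludes the paper.

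**Notations**

We write $z=(x,a)\in\mathbf C^N$. For a set $F$ of polynomials, $\mathcal V(F)\subset\mathbf C^N$ is its complex zero set. For $T\subset\mathbf C^N$, $\mathcal I(T)_{\le\delta}$ is the linear space of polynomials of degree at most $\delta$ that vanish on $T$. For a vector $p$ of polynomials, $p_x$ is the matrix whose columns are the gradients of its components with respect to $x$.

Let $J$ be a finite-dimensional linear space of polynomials with basis $p$. The ranks of $p_z$ and $p_x$ at a point are denoted by $\operatorname{rk}J$ and $\operatorname{rk}^xJ$. The sets of their minors of order $\rho$ are denoted by $M_\rho(J)$ and $M^x_\rho(J)$. The only minor of order zero is $1$, and there are no minors if $\rho$ exceeds the size of the matrix.

## 2. Mathematical Preliminaries

### 2.1. Weight of locally closed set

A set is *locally closed* if it is the difference of two algebraic sets. By its *components* we mean the irreducible components of its closure.

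**Definition 2.1** (Weight). *The weight of a locally closed set $Y\subset\mathbf C^N$ is*

$$
w(Y):=\sum_Z\deg Z\cdot D^{\dim Z},
$$

*where $Z$ ranges over the components of $Y$.*

The weight bounds the number of components, and $w(\mathbf C^N)=D^N$. We need the following variant of the refined Bézout theorem [8, Section 12.3]. Its bound does not depend on the length of the chain.

**Lemma 2.1.** *Let $Y$ be locally closed, and let $F_1,\dots,F_s$ be finite sets of polynomials of degree at most $D$. Put $Y_0:=Y$ and $Y_i:=Y\cap\mathcal V(F_1\cup\dots\cup F_i)$. Then $w(Y_i)\le w(Y)$ for all $i$, and*

$$
\sum_{i=0}^{s-1}w(Y_i\setminus Y_{i+1})\le(N+1)\,w(Y).
$$

*Proof.* We build a forest whose roots are the components of $Y$. Take the polynomials $q$ of $F_1,F_2,\dots$ one at a time. If $q$ does not vanish identically on a current leaf $Z$, then $Z$ ceases to be a leaf and receives the components of $Z\cap\mathcal V(q)$, if any, as its children. By the Bézout theorem, their total weight is at most $w(Z)$. Hence each generation has total weight at most $w(Y)$, and so do the leaves at any time. There are at most $N+1$ generations because the dimension drops in each.

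After $F_i$ has been processed, the union of the leaves is $\overline Y\cap\mathcal V(F_1\cup\dots\cup F_i)$. Every component of $Y_i$ is therefore a leaf, which proves the first claim. A component of $Y_i\setminus Y_{i+1}$ is a component of $Y_i$ on which some element of $F_{i+1}$ does not vanish identically. It cannot be a component of $Y_j$ for $j>i$. Thus the components counted in the sum are distinct vertices of the forest. □

### 2.2. Multiplier ideal

The multiplier ideals used here are unrelated to Lagrange multipliers. We refer to [13, Chapter 9] for their theory.

Let $\mathfrak a$ be a nonzero ideal sheaf on the complex projective space $\mathbf P^N$, and let $\pi:P'\to\mathbf P^N$ be a log resolution of $\mathfrak a$. For a prime divisor $E\subset P'$, let $r_E$ and $b_E$ be the orders of vanishing along $E$ of $\mathfrak a$ and of the Jacobian determinant of $\pi$, respectively.

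**Definition 2.2** (Multiplier Ideal). *For a rational number $c>0$, the sheaf $\mathcal J(\mathfrak a^c)$ consists of the local regular functions $q$ that satisfy*

$$
\operatorname{ord}_E(q\circ\pi)\ge\lfloor cr_E\rfloor-b_E \tag{2.1}
$$

*for every $E$ lying over their domain.*

**Lemma 2.2.** *Suppose that $\mathfrak a$ is generated by forms of degree $\delta$, and let $t\ge c\delta$ be an integer. Then the restriction of $\mathcal J(\mathfrak a^c)$ to $\mathbf C^N$ is generated by polynomials of degree at most $t$.*

*Proof.* The Nadel vanishing theorem [13, Corollary 9.4.15] gives $H^i(\mathbf P^N,\mathcal J(\mathfrak a^c)(u))=0$ for all $i>0$ and all integers $u>c\delta-N-1$. This applies to $u=t-i$ for $1\le i\le N$, so the sheaf is $t$-regular. By Mumford's theorem [13, Theorem 1.8.3], its twist by $t$ is generated by global sections. □

### 2.3. Regular piece

**Definition 2.3** (Regular Piece). *A regular piece of codimension $k$ is a pair $(S,J)$ with the following properties. The set $S$ is nonempty and locally closed, and all its components have codimension $k$. The finite-dimensional space $J$ of polynomials vanishes on $S$. On $S$, we have $\operatorname{rk}J=k$, and $\operatorname{rk}^xJ$ is constant.*

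**Lemma 2.3.** *Let $(S,J)$ be a regular piece of codimension $k$, and let $z\in S$. Choose $k$ elements of $J$ with independent gradients at $z$. Near $z$, their zero set coincides with $S$. In particular, $S$ is a manifold.*

*Proof.* In a suitable neighborhood of $z$, the zero set is a connected complex manifold of codimension $k$. It contains the part of $\overline S$ in this neighborhood, which has the same dimension at $z$, so the two coincide. Finally, $S$ is open in $\overline S$. □

## 3. Decomposition of Feasible Set into Regular Pieces

The equations of an algebraic set may vanish to a very high order along its components. The next lemma removes this multiplicity at a small cost in degree. This use of vanishing theorems goes back at least to Ein and Lazarsfeld [7], and related bounds appear in Chardin and Philippon [3]. We need a version whose equations vanish on a whole family of components.

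**Lemma 3.1.** *Let $I$ be a linear space of polynomials of degree at most $\delta$. Let $T$ be a nonempty union of components of $\mathcal V(I)$, all of codimension $k\ge1$. Then $\mathcal I(T)_{\le k\delta}$ has rank $k$ at the generic point of at least one component of $T$.*

*Proof.* Homogenize the elements of $I$ to degree $\delta$, and let $\mathfrak a$ be the ideal sheaf that they generate. We identify each component $W$ of $T$ with its projective closure. Choose a log resolution that dominates the blow-up of every such $W$, and put

$$
c_W:=\min\left\{\frac{b_E+1}{r_E}\ \middle|\ \pi(E)=W\right\},\qquad c:=\max_W c_W.
$$

The divisor that gives the order of vanishing along $W$ has $b_E=k-1$ and $r_E\ge1$. Hence $0<c\le k$. By Lemma 2.2, the restriction of $\mathcal J(\mathfrak a^c)$ to $\mathbf C^N$ is generated by a set $F$ of polynomials of degree at most $k\delta$.

For each $W$, a divisor that attains $c_W$ satisfies $\lfloor cr_E\rfloor-b_E\ge1$. By (2.1), every element of $F$ vanishes on $W$. Thus $F\subset\mathcal I(T)_{\le k\delta}$.

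Now take $W$ with $c_W=c$. Since $W$ is a component of the zero set of $\mathfrak a$, every divisor with $r_E>0$ that lies over the generic point of $W$ has $\pi(E)=W$. For these divisors, $\lfloor cr_E\rfloor-b_E\le1$. Divisors with $r_E=0$ impose no condition. Therefore, near the generic point of $W$, every function vanishing on $W$ satisfies (2.1). There $F$ generates the ideal of the manifold $W$, and its gradients span a space of dimension $k$. No larger rank is possible for polynomials vanishing on $W$. □

Define

$$
d_1:=Nd,\qquad d_{k+1}:=Nk\,d_k.
$$

Then $d_{N+1}=N^{N+1}N!\,d\le D$, because $N!\le N^{N-1}$. Algorithm 1 first outputs the set on which the original constraints satisfy LICQ. It then treats the rest in order of increasing codimension.

---

**Algorithm 1** Decomposition into Regular Pieces

**Input:** Polynomials $g_1,\dots,g_m$
**Output:** List of regular pieces

1. Put $J:=\operatorname{span}(g_1,\dots,g_m)$ and $S:=\mathcal V(J)\setminus\mathcal V(M^x_m(J))$. If $S\ne\emptyset$, output $(S,J)$.
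2. Call $\mathrm{Split}(1,\ J+\operatorname{span}M^x_m(J),\ \emptyset)$.

**Procedure** $\mathrm{Split}(k,I,B)$

3. If $Y:=\mathcal V(I)\setminus B$ is empty, return.
4. Put $J_0:=I$, and let $T_1$ be the union of the components of $Y$ of codimension $k$.
5. For $i=1,2,\dots$, put $J_i:=\mathcal I(T_i)_{\le kd_k}$. If $T_i=\emptyset$, put $s:=i$ and leave the loop. Otherwise, let $T_{i+1}$ be the union of those components of $T_i$ on which $\operatorname{rk}J_i<k$ everywhere.
6. For all $0\le i<s$ and $0\le\sigma\le\rho\le N$, do the following.
   - (a) Put $I':=J_i+\operatorname{span}\big(M_{\rho+1}(J_i)\cup M^x_{\sigma+1}(J_i)\big)$.
   - (b) Put $B':=B\cup\mathcal V(J_{i+1})\cup\mathcal V(M_\rho(J_i))\cup\mathcal V(M^x_\sigma(J_i))$.
   - (c) Let $Z$ be the union of the components of $\mathcal V(I')\setminus B'$ of codimension $k$. If $Z\ne\emptyset$, output $(Z\setminus B',J_i)$.
   - (d) Call $\mathrm{Split}(k+1,I',B'\cup Z)$.

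---

**Theorem 3.1.** *Algorithm 1 terminates, and its output consists of regular pieces $(S,J)$ with the following properties.*

1. *The sets $S$ form a partition of $\mathcal V(g)$.*
2. *Each $J$ contains $g_1,\dots,g_m$, consists of polynomials of degree at most $D/N$, and has a real basis. The basis can be taken rational if $g$ has rational coefficients.*
3. *The total weight $\sum_Sw(S)$ is at most $\beta$.*

*In particular, there are at most $\beta$ pieces, and the closures of those of codimension $k$ have total degree at most $2(N+1)^{3N}D^k$.*

*Proof.* The pair in Step 1 is a regular piece of codimension $m$, and Step 2 passes on its complement in $\mathcal V(g)$. We prove by induction that every call of Split satisfies the following invariant:

> The space $I$ contains $g_1,\dots,g_m$ and has degree at most $d_k$, and every component of $Y$ has codimension at least $k$.

This holds for the first call. For $k=N+1$ it forces $Y=\emptyset$, so the recursion has bounded depth. Consider a call with $k\le N$ that satisfies the invariant and has $Y\ne\emptyset$.

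*The chain of spaces.* Each $T_i$ is a union of components of $\mathcal V(I)$ of codimension $k$. By Lemma 3.1, $T_{i+1}$ is strictly smaller than $T_i$ whenever $T_i\neq\emptyset$. Hence the loop ends, and

$$
I=J_0\subset J_1\subset\dots\subset J_s\ni1.
$$

It follows that $Y$ is the disjoint union of the sets

$$
Y^i:=\mathcal V(J_i)\setminus\big(B\cup\mathcal V(J_{i+1})\big),\qquad 0\le i<s.
$$

The set $Y':=\mathcal V(I')\setminus B'$ in Step 6 is the part of $Y^i$ on which $\operatorname{rk}J_i=\rho$ and $\operatorname{rk}^xJ_i=\sigma$. Thus the sets $Y'$ also form a partition of $Y$.

*The output.* Let $W$ be a component of $Y'$ of codimension $k$. It is a component of $Y$ by the invariant, so $W\subset T_1$. On the other hand, $W\not\subset T_{i+1}$, because $J_{i+1}$ vanishes on $T_{i+1}$ but not on $W$. Hence there is an index $1\le j\le i$ with $W\subset T_j$ and $W\not\subset T_{j+1}$. The space $J_j$ then has rank $k$ at the generic point of $W$. Since $J_i$ contains $J_j$ and vanishes on $W$, its generic rank on $W$ is also $k$. Therefore $\rho=k$, and $(Z\setminus B',J_i)$ is a regular piece. Its equations have degree at most $kd_k\le D/N$.

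The remainder $Y'\setminus Z$ has codimension at least $k+1$, and $I'$ has degree at most $Nkd_k=d_{k+1}$. The next call thus satisfies the invariant. This proves termination, the first property, and the degree bound.

Every space and set in the algorithm is invariant under all automorphisms of $\mathbf C$ that fix the coefficients of $g$. The reduced row echelon basis of $J$ is fixed by these automorphisms, which completes the proof of the second property.

*The weight.* The sets $Y'$ arise from $Y$ by three successive subdivisions. They use the chain $J_1,\dots,J_s$, then the minors $M_N,\dots,M_0$, and then the minors $M^x_N,\dots,M^x_0$. All these polynomials have degree at most $D$. Three applications of Lemma 2.1 give

$$
\sum_{Y'}w(Y')\le(N+1)^3w(Y).
$$

Moreover, $w(Y')=w(Z\setminus B')+w(Y'\setminus Z)$. The two sets in Steps 1 and 2 each have weight at most $D^N$. After $N$ levels, the total weight is at most $2(N+1)^{3N}D^N=\beta$. □

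The algorithm never computes a resolution or a multiplier ideal. These serve only to prove that Step 5 makes progress.

To estimate the running time, we use the algorithm of Chistov and Grigor'ev [4, 10]. Given $r$ polynomials of degree at most $D$ in $N$ variables, with integer coefficients of bit length at most $L$, it computes the components of their zero set that are irreducible over $\mathbf Q$. Each component is represented by a generic point and by defining equations. The running time is $(rL)^{O(1)}D^{N^{O(1)}}$. The output has degrees $D^{O(N)}$ and coefficients of bit length $LD^{N^{O(1)}}$.

**Proposition 3.1.** *If $g$ has integer coefficients of bit length at most $L$, then Algorithm 1 can be executed in $(mL)^{O(1)}d^{N^{O(1)}}$ bit operations.*

*Proof.* We represent each linear space by a basis, which has at most $\binom{D+N}{N}$ elements. We represent $B$ as a union of zero sets. In a call of Split, we decompose $\mathcal V(I)$ and the sets $\mathcal V(I')$. Each $T_i$ and each $Z$ is a union of the components so found.

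A polynomial vanishes on a component if and only if it vanishes at its generic point, and this condition is linear in the coefficients. Substitution and linear algebra therefore compute the spaces $J_i$, decide the rank conditions, and decide which components lie in $B$ or $B'$. The matrices involved and the numbers of minors have size $D^{N^{O(1)}}$.

By the proof of Theorem 3.1, each level has at most $\beta$ calls with $Y\ne\emptyset$, and each of them has $s\le\beta+1$. Every $J_i$ is computed directly from the generic points of $\mathcal V(I)$. Consequently, the bit length is multiplied by $D^{N^{O(1)}}$ only once per level. There are $N$ levels, and $D^{N^{O(1)}}=d^{N^{O(1)}}$. □

## 4. New Necessary Condition for Optimality

For each piece $(S,J)$ in the output of Algorithm 1, fix a real basis $p$ of $J$. Its KKT system is

$$
p(x,a)=0,\qquad f_x(x)+p_x(x,a)\lambda=0. \tag{4.1}
$$

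A feasible point $x$ is a *candidate* for the parameter $a$ if it satisfies (4.1), with some real $\lambda$, for the piece that contains $(x,a)$.

**Theorem 4.1.** *Let $a\in\mathbf R^l$ be arbitrary, and let $f$ be of class $C^1$.*

1. *Every local minimizer $\hat x$ of COP (1.1) is a candidate. More precisely, there is a subvector $\tilde p$ of $p$ such that $\hat x$ is a local minimizer of $f$ subject to $\tilde p(x,a)=0$, and these constraints satisfy LICQ at $\hat x$.*
2. *A feasible point at which $g$ satisfies LICQ is a candidate if and only if it is a KKT point of COP (1.1).*

*Suppose further that $f$ is a polynomial of degree at most $d$.*

3. *The function $f$ takes at most $\beta$ values at the candidates.*
4. *For all $c$ outside a proper algebraic subset of $\mathbf R^n$, the cost $f+c^{\mathrm T}x$ has at most $\beta$ candidates. Each of them, together with its multiplier, is a nonsingular solution of the square KKT system of a subvector $\tilde p$.*

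*Proof.* For a piece $(S,J)$, let $\sigma$ be the value of $\operatorname{rk}^xJ$ on $S$.

(1) Let $(\hat x,a)\in S$. By Lemma 2.3, applied to real elements of $J$, the real points of $S$ form a manifold near $(\hat x,a)$. Its tangent spaces are annihilated exactly by the span of the gradients of $p$. The differential of the projection to the parameter space has kernel $\{(v,0)\mid p_x^{\mathrm T}v=0\}$, whose dimension is constantly $n-\sigma$. By the constant rank theorem, the real fiber $S_a$ is a manifold of dimension $n-\sigma$ near $\hat x$.

Choose $\sigma$ components $\tilde p$ of $p$ whose gradients in $x$ are independent at $(\hat x,a)$. Near $\hat x$, the real set $\tilde p(\cdot,a)=0$ is a manifold of the same dimension that contains $S_a$. Hence it equals $S_a$ there, and all its points near $\hat x$ are feasible. Thus $\hat x$ is a local minimizer on this set, and the Lagrange multiplier rule gives (4.1).

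(2) Such a point belongs to the piece of Step 1, whose equations span the same space as $g$.

(3) Let $C$ be the set of complex points of $S$ with parameter $a$ at which the matrix $[f_x\ \ p_x]$ has rank $\sigma$. It contains all candidates in this piece. Within $S$, it is defined by linear equations and by minors of order $\sigma+1$. These minors have order at most $n$ and entries of degree at most $D/N$, so their degree is at most $D$. By Lemma 2.1, $C$ has at most $w(S)$ components.

At a generic point of a component, each tangent vector has the form $(v,0)$ with $p_x^{\mathrm T}v=0$. Since $f_x$ lies in the column space of $p_x$, we get $f_x^{\mathrm T}v=0$. Hence $f$ is constant on the component. Summing over the pieces gives the bound $\beta$.

(4) Fix a subvector $\tilde p$ of length $\sigma$. The complex pairs $(x,\lambda)$ with $\tilde p(x,a)=0$ and $\operatorname{rank}\tilde p_x=\sigma$ form a smooth variety of dimension $n$, if there are any. The critical values of the map

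$$
(x,\lambda)\longmapsto-f_x-\tilde p_x\lambda
$$

on this variety lie in a proper algebraic subset of $\mathbf C^n$. If $c$ is a regular value, each preimage is a nonsingular solution of

$$
\tilde p=0,\qquad f_x+c+\tilde p_x\lambda=0,
$$

and there are finitely many preimages. Take $c$ regular for all of the finitely many choices of a piece and a subvector. Every point of the set $C$ for the cost $f+c^{\mathrm T}x$ arises in this way. Hence $C$ is finite, and it has at most $w(S)$ points by the proof of (3). □

**Remark 4.1.** *The requirement $(x,a)\in S$ may be dropped. This leaves a list of systems (4.1) made of equations only. Their solutions are feasible because $J$ contains $g_1,\dots,g_m$, and they include all local minimizers. A polynomial $f$ still takes finitely many values on them, since $df=-\lambda^{\mathrm T}dp=0$ along each component of the solution set for fixed $a$.*

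**Remark 4.2.** *By the first assertion of Theorem 4.1, the second-order necessary conditions for $\tilde p$ also hold at every local minimizer when $f$ is of class $C^2$. By the fourth, for a generic linear perturbation of the cost, Newton's method on the appropriate system converges locally quadratically to each local minimizer. This includes minimizers that are not KKT points of the original problem.*

**Remark 4.3.** *For $l=0$, the order $d^n$ in Theorems 3.1 and 4.1 cannot be improved. The constraints $\prod_{j=1}^d(x_i-j)=0$ for $i=1,\dots,n$ define $d^n$ isolated points, and each is a local minimizer.*

## 5. Lower Bounds for Other Forms of Necessary Conditions

Our condition uses multipliers, and it does not require the pieces to fit together in any particular way. This section shows the cost of giving up either feature. There are no parameters here.

### 5.1. Equations without multipliers

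For $n\ge3$, consider the COP

$$
\begin{aligned}
\min_x\ \ &x_1\\
\text{s.t. }\ &\prod_{j=0}^{d-1}(x_i-jx_2)=0\quad(i=3,\dots,n),\\
&x_1x_2-\sum_{i=3}^nd^{\,i-3}x_i=0.
\end{aligned}\tag{5.1}
$$

**Theorem 5.1.** *Let $\mathcal G\subset\mathbf R[x]$ vanish at all local minimizers of COP (5.1). Suppose that the cost takes only finitely many values at the feasible common zeros of $\mathcal G$. Then $\mathcal G$ contains a polynomial of degree at least $d^{n-2}$.*

*Proof.* On the feasible points with $x_2\ne0$, each ratio $x_i/x_2$ with $i\geq 3$ belongs to $\{0,\dots,d-1\}$, and $x_1$ is the integer with these digits in base $d$. The cost is locally constant there, so all these points are local minimizers. Letting $x_2\to0$, we see that $\mathcal G$ vanishes at $(b,0,\dots,0)$ for $b=0,\dots,d^{n-2}-1$.

The whole $x_1$-axis is feasible. By the assumption, some element of $\mathcal G$ does not vanish identically on this axis. Its restriction to the axis has at least $d^{n-2}$ roots. □

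**Remark 5.1.** *For $d=2$, this restriction has $2^{n-2}$ integer roots. If the $\tau$-conjecture of Shub and Smale [19] holds, such equations also require constant-free arithmetic circuits of size $2^{\Omega(n)}$.*

### 5.2. Stratifications with frontier condition

A *stratification with the frontier condition* is a finite partition into connected semialgebraic manifolds, called strata, such that the closure of each stratum is a union of strata. The connected components of the strata of a semialgebraic Whitney stratification form such a partition [16]. A stratum consisting of one point is a stationary point of every cost function, so it is always a candidate.

The squaring step in the next proof follows the idea of Davenport and Heintz [6] for quantifier elimination. We add cone coordinates, which turn projection into closure.

**Theorem 5.2.** *For every $h\ge1$, there is a real algebraic set $\mathcal X$ in $n=10h+3$ variables, defined by $O(h^2)$ equations of degree at most six with integer coefficients of absolute value at most two, with the following property. Every stratification of $\mathcal X$ with the frontier condition has at least $2^{2^h}$ strata that are single points.*

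*Proof.* Put $\mu:=2h+1$. Take variables $\xi_1,\dots,\xi_\mu$ and $t_2,\dots,t_\mu$, and write $t_1:=1$ and $y_j:=\xi_j/t_j$. Let $\gamma_1,\dots,\gamma_{6h+1}$ be the following polynomials, which have degree at most five:

- $t_j$ and $\xi_j$ for $2\le j\le\mu$;
- $\xi_\mu-t_\mu$;
- for each odd $j\le\mu-2$, the numerators of
$$
y_{j+2}-y_{j+1}\qquad\text{and}\qquad y_j-(y_{j+1}+y_{j+2})^2-y_{j+1}. \tag{5.2}
$$

With further variables $v$ and $e_1,\dots,e_{6h+1}$, define $\mathcal X$ by

$$
e_ie_{i'}=0\ \ (i\ne i'),\qquad e_iv=0,\qquad e_i\gamma_i=0.
$$

Fix a stratification, and call a set *saturated* if it is a union of strata. Saturated sets are closed under finite unions, intersections, differences, and closure.

*The sets $\gamma_i=0$ are saturated.* The set $\mathcal X$ is the disjoint union of the linear space $E_0:=\{e=0\}$, of dimension $4h+2$, and the sets $E_i:=\mathcal X\cap\{e_i\ne0\}$. Each $E_i$ with $i\geq1$ is open in $\mathcal X$ and has dimension at most $4h+1$. Thus the strata of dimension $4h+2$ lie in $E_0$, and their union is dense in it. Hence $E_0$ is saturated. Since strata are connected, each $E_i$ is saturated as well. Therefore

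$$
\overline{E_i}\cap E_0=\{e=0,\ v=0,\ \gamma_i=0\} \tag{5.3}
$$

is saturated.

*Projection is realized by closure.* For $A\subset\mathbf R^j$, let $\hat A$ be the set of points with

$$
e=0,\quad v=0,\quad t_1\cdots t_j\ne0,\quad t_i=\xi_i=0\ \ (i>j),\quad(y_1,\dots,y_j)\in A.
$$

Call $A$ *good* if $\hat A$ is saturated. Intersections and differences of the sets (5.3) show that the following sets are good:

- the spaces $\mathbf R^j$ for $j<\mu$;
- the hyperplanes $y_\mu=0$ and $y_\mu=1$ in $\mathbf R^\mu$;
- the zero sets in $\mathbf R^{j+2}$ of the two expressions (5.2).

The intersection of two good subsets of $\mathbf R^j$ is good. Moreover, if $A\subset\mathbf R^j$ is good and its projection $A'$ to the first $j-1$ coordinates is closed, then $A'$ is good, because

$$
\widehat{A'}=\overline{\hat A}\cap\widehat{\mathbf R^{j-1}}.
$$

Indeed, the right-hand side is contained in the left-hand side by continuity. For the converse, take $(t_j,\xi_j)=\varepsilon(1,y_j)$ and let $\varepsilon\to0$.

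*Squaring.* Let $j$ be odd. Suppose that the hyperplanes $y_{j+2}=b$ in $\mathbf R^{j+2}$ are good for all $b$ in a set $R$ of nonnegative integers. Intersecting them with the zero sets of (5.2) and projecting, we find that the closed sets

$$
\{y_{j+1}=b\}\qquad\text{and}\qquad\{y_j=(y_{j+1}+b')^2+y_{j+1}\}
$$

in $\mathbf R^{j+1}$ are good for all $b,b'\in R$. Their intersection projects onto the hyperplane $y_j=(b+b')^2+b$ in $\mathbf R^j$, which is therefore good.

The map $(b,b')\mapsto(b+b')^2+b$ is injective on pairs of nonnegative integers, so we obtain $|R|^2$ good hyperplanes. Starting from $R=\{0,1\}$ and repeating this step $h$ times gives $2^{2^h}$ good points of $\mathbf R$. For each such point $A$, the saturated set $\hat A$ is a single point. □

**Remark 5.2.** *The same proof applies to the intersection of $\mathcal X$ with a sufficiently large closed cube centered at the origin. The open simplices of a semialgebraic triangulation satisfy the frontier condition. Every such triangulation of this compact set therefore has at least $2^{2^h}$ vertices. This rules out a singly exponential bound in terms of the number of variables and the number and degrees of the polynomials, a question discussed in [2].*

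## 6. Examples

**Example 1 (Minimizers on a singular curve)**

The following problem is taken from [12]:

$$
\min_x\ \tfrac12\|x\|^2\quad\text{s.t. }q^2-(x_3-1)^3=0,\qquad q:=x_2-x_1^2+2.
$$

Step 1 outputs the smooth part of the surface. What remains is the parabola $q=x_3-1=0$, along which the constraint and its first derivatives have gradients of rank only one. At level $k=2$, the space $J_1$ contains $q$ and $x_3-1$, so the parabola is output as the second and last piece. Its KKT system is

$$
q=0,\qquad x_3=1,\qquad x_1-2\lambda_1x_1=0,\qquad x_2+\lambda_1=0,\qquad x_3+\lambda_2=0.
$$

The solutions in $x$ are $(0,-2,1)$ and $(\pm\sqrt{3/2},-1/2,1)$. These are the three non-KKT candidates found in [12], where the last two are shown to be the global minimizers.

The Hessian of the Lagrangian in the tangent direction $(1,2x_1,0)$ equals $1-2\lambda_1+4x_1^2$. Its value is $-3$ at the first point and $6$ at the other two. Remark 4.2 thus discards the first point.

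**Example 2 (Case where equations without multipliers need high degree)**

For COP (5.1), two regular pieces suffice. The first is the part with $x_2\ne0$, where the original constraints satisfy LICQ. The second is the $x_1$-axis, defined by $x_2=\dots=x_n=0$. Every real point of the first piece is a candidate, and no point of the second is.

The candidates are therefore exactly the local minimizers, and they are described in degree $d$. They do not form a closed set. This is why Theorem 5.1, which forces degree $d^{n-2}$ for equations in $x$ alone, does not apply to them.

## 7. Conclusion and Future Work

We have shown that polynomial equality constraints can always be replaced by a list of regular constraint systems of singly exponential total size. The KKT conditions of these systems hold at every local minimizer, for every $C^1$ cost function and every parameter value. For a fixed number of variables and parameters, their degree is linear in the original degree. Equations without multipliers and Whitney stratifications are both much larger in the worst case.

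The constants in (1.2) are far too large to guide practical computation, and we have not proved that the factor $N^{2N}$ is necessary. The main remaining question is whether it can be replaced by a polynomial in $N$. It also remains open whether a necessary condition with multipliers, free of CQs and leaving finitely many cost values, can be written with arithmetic circuits of polynomial size.
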